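\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks]{hyperref}

\newcommand\F{\mathbb F}
\newcommand\MK{\mathcal K}
\newcommand\MQ{\mathcal Q}
\newcommand\MR{\mathcal R}
\newcommand\las{\mathrm{las}}
\newcommand\loc{\mathrm{loc}}
\newcommand\poly{\mathrm{poly}}
\newcommand\eq{\mathrm{eq}}
\newcommand\EXP{\mathrm{EXP}}
\newcommand\ep{\varepsilon}
\newcommand\ee{\mathbf e}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\numberwithin{thm}{section}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}

\title[Inapproximability of sum-of-squares bounds]{Inapproximability of sum-of-squares bounds for the stability number and for copositive programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sum-of-squares hierarchies replace an NP-hard problem by a sequence of semidefinite bounds. For the stability number and for standard quadratic programs, each fixed level is known to be computable in polynomial time. We show that when the level is part of the input, even a rough estimate of the bound is intractable. Approximating level $r$ of Lasserre's hierarchy for the stability number of an unweighted $n$-vertex graph within a factor $2^{(\log n)^{1/5}}$ is EXP-hard under quasi-polynomial reductions. It follows, with no complexity assumption, that no quasi-polynomial time algorithm achieves this factor. Unless all of EXP can be decided in quasi-polynomial space, estimating the bound is harder than computing the stability number itself. As an application, we obtain the same factor for the copositive hierarchies of Parrilo and of Pe\~na, Vera \& Zuluaga on standard quadratic programs. The proof constructs a probabilistically checkable proof for exponential time which has quasi-polynomial length, and in which the honest proof is a pseudo-distribution.
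\end{abstract}

\maketitle

\section{Introduction}

A set of vertices of a graph $G=(V,E)$ is \emph{stable} if it spans no edge. The \emph{stability number} $\alpha(G)$ is the largest size of a stable set. It is the optimum of a polynomial program over $\{0,1\}^V$, and also of the copositive program \cite{dKP02}
\begin{equation}\label{eq:alpha}
\alpha(G)=\min\{t:\ t(I+A_G)-J\text{ is copositive}\},
\end{equation}
where $A_G$ is the adjacency matrix and $J$ is the all-ones matrix. Each formulation has a hierarchy of sum-of-squares relaxations, whose $r$-th level is a semidefinite program of size $n^{O(r)}$, with $n=|V|$.

O'Donnell \cite{OD17} pointed out that polynomial size does not by itself give a polynomial-time algorithm. For fixed $r$, such algorithms were established by Raghavendra \& Weitz \cite{RW17} for the first hierarchy, and by Palomba, Slot, Vargas \& Mastrolilli \cite{PSVM25} for the second. The latter result covers all standard quadratic programs.

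These algorithms solve the whole semidefinite program, and so their cost is exponential in $r$. However, the bound is a single number, determined by the short input $(G,r)$. One may hope to obtain it more cheaply, particularly if a rough estimate is enough. After all, for large $r$ the bound equals $\alpha(G)$, which can be computed in polynomial space, or in polynomial time with an NP oracle.

We show that there is no such shortcut. The intermediate levels can simulate any exponential-time computation, in such a way that its outcome changes the bound by an unbounded factor.

\subsection{Sum-of-squares relaxations}

Level $r\ge1$ of Lasserre's hierarchy \cite{Las01,Lau03} has a variable $y_S$ for each $S\subseteq V$ with $|S|\le 2r$. Its value is
\[
\las_r(G)=\max\Big\{\sum_{v\in V}y_{\{v\}}:\ y_\emptyset=1,\ y_S=0\text{ for non-stable }S,\ (y_{S\cup T})_{|S|,|T|\le r}\succeq0\Big\}.
\]
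The first level is the Lov\'asz theta number. The sequence is nonincreasing, and $\las_r(G)=\alpha(G)$ for $r\ge\alpha(G)$.

\subsubsection*{Relaxations for copositive programs}
A symmetric matrix $M$ belongs to the cone $\MK^{(r)}$ of Parrilo and de Klerk \& Pasechnik \cite{Par00,dKP02} if
\begin{equation}\label{eq:cone}
\Big(\sum_i x_i\Big)^r x^TMx\quad\text{is a sum of forms }x^\beta p(x)^2\text{ of degree }r+2.
\end{equation}
This description is from \cite{ZVP06}. Allowing only $\deg p\le1$ gives the cone $\MQ^{(r)}\subseteq\MK^{(r)}$ of Pe\~na, Vera \& Zuluaga \cite{PVZ07}. Using $\MK^{(r)}$ and $\MQ^{(r)}$ in \eqref{eq:alpha} gives upper bounds $\vartheta^{(r)}(G)\le\nu^{(r)}(G)$ on $\alpha(G)$. Both are exact at $r=\alpha(G)-1$, by a recent theorem of Baek \& Vargas \cite{BV26}.

We write a \emph{standard quadratic program} as $\max\{x^TMx: x\ge0,\ \sum_ix_i=1\}$. Its optimum is bounded from above by
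\[
p^{(r)}_\MK(M)=\min\{t: tJ-M\in\MK^{(r)}\},\qquad p^{(r)}_\MQ(M)=\min\{t: tJ-M\in\MQ^{(r)}\}.
\]

\subsection{Our contributions}

Let $\EXP$ be the class of languages decidable in time $2^{\poly(|u|)}$ on input $u$. A running time is \emph{quasi-polynomial} if it is $2^{\poly(\log|u|)}$. Our main result is the following gap theorem.

\begin{thm}\label{thm:main}
Let $\mathcal L\in\EXP$, and let $C\ge1$ be an integer. Given a word $u$, one can construct in deterministic time $2^{O(\log^{20}|u|)}$ an $n$-vertex graph $G$ and positive integers $r,\mu$ such that:
\begin{enumerate}
\item if $u\in\mathcal L$, then $\las_r(G)=\las_{r^C}(G)=\mu$;
\item if $u\notin\mathcal L$, then $\las_r(G)<2^{-(\log n)^{1/5}}\mu$.
\end{enumerate}
\end{thm}

The gap holds for the value and the level simultaneously. It therefore applies to any graph parameter that lies between $\las_{r^C}$ and $\las_r$. By the time hierarchy theorem, it also gives an unconditional lower bound.

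\begin{cor}\label{cor:time}
Consider the problem of approximating $\las_r(G)$ within a factor $2^{(\log n)^{1/5}}$, given $G$ and $r\le n$.
\begin{enumerate}
\item No deterministic algorithm solves it in time $\exp\big(2^{(\log n)^{1/21}}\big)$. In particular, none solves it in quasi-polynomial time.
\item No algorithm solves it in polynomial space, unless every language in $\EXP$ can be decided in quasi-polynomial space.
\end{enumerate}
\end{cor}

\subsubsection*{Copositive programs}
Our second result concerns the bounds that were shown in \cite{PSVM25} to be computable in polynomial time at each fixed level.

\begin{thm}\label{thm:cop}
If $r$ is part of the input, written in unary, then the following problems are $\EXP$-hard under quasi-polynomial reductions.
\begin{enumerate}
\item Approximate $p^{(r)}_\MK(M)$, or $p^{(r)}_\MQ(M)$, within a factor $2^{(\log n)^{1/5}}$. Here $M$ is a rational $n\times n$ matrix whose standard quadratic program has positive optimum.
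\item Compute $\vartheta^{(r)}(G)$, or $\nu^{(r)}(G)$, up to an additive error $\ep$ written in binary.
\end{enumerate}
In particular, neither problem has a polynomial-time algorithm.
\end{thm}

We note three limitations. The reductions are quasi-polynomial rather than polynomial. The level grows with the instance, as it must in view of \cite{RW17,PSVM25}. Finally, for $\vartheta^{(r)}$ and $\nu^{(r)}$ our gap is only $n^{-O(r)}$, and we do not know whether constant-factor approximation of these two parameters is $\EXP$-hard.

\subsection{Technical overview}

The usual way to create a gap for $\alpha(G)$ is to encode a witness as a probabilistically checkable proof (PCP), and to take the graph of conflicting local views \cite{FGLSS96}. In our setting this meets two obstacles.

The first is that the witness is an exponentially long computation, which does not fit in the graph. In Section~\ref{sec:compress} we represent each of its bits as the parity of a few cells of a small table, selected by hashing the address of the bit. In general no actual table has all the required parities, but a pseudo-distribution over tables does. We must also enforce exponentially many constraints using few clauses. The hash is computed along a binary tree, which gives the constraints a tensor structure. This lets us replace a family of constraints by families with addresses of half the length, and recurse. A filling inequality for expanders shows that the pseudo-distribution survives each step.

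The second obstacle is that a symbol of a PCP normally depends on the whole witness, whereas a pseudo-distribution only sees a few variables at a time. In Section~\ref{sec:graphs} we use a randomized polynomial encoding, in which a few symbols reveal only a few witness bits. We show that pseudo-distributions extend both to this encoding and to the certificate that all clauses hold. In the other direction, we decode any solution of noticeable value into a local distribution which violates each clause with exponentially small probability. This error is small enough to survive an induction over the whole computation.

All our pseudo-distributions come from one extension lemma, proved in Section~\ref{sec:extension}. Apart from textbook facts, the only outside result used for Theorem~\ref{thm:main} is the explicit expander of Theorem~\ref{thm:GUV}.

\subsection{Related work}

Further conditions under which sum-of-squares programs can be solved in time polynomial in their size are given in \cite{GPS23,BMV25,GMV26}. Lower bounds on the degree of proofs \cite{Gri01,Sch08,Tul09} and on the size of semidefinite formulations \cite{LRS15} limit the quality of relaxations. They do not bound the time needed to evaluate one.

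The closest hardness results concern local consistency tests whose level is part of the input. Deciding the outcome is $\EXP$-complete for existential pebble games \cite{KP03} and for resolution width \cite{Ber12}. The same was recently proved for the Weisfeiler--Leman test, together with unconditional lower bounds at fixed levels \cite{OAI26,WL26}. That test corresponds to the Sherali--Adams hierarchy for graph isomorphism \cite{AM13}. These results concern exact feasibility, and give no multiplicative gap in an objective value.

Kalai, Raz \& Rothblum \cite{KRR14} constructed PCPs for $\EXP$ that are sound against no-signaling strategies, which are essentially the local distributions defined below. Their proofs have exponential length, and the honest proof is an actual string. Our soundness arguments follow their approach, with the arithmetization techniques of \cite{FL93,She92}.

We also use several other known ideas. Lemma~\ref{lem:ext} adapts the construction of Grigoriev and Schoenebeck \cite{Gri01,Sch08}. Compressing variables by parities over an expander is Razborov's hardness condensation \cite{Raz16}, and our hash has the shape of a Merkle tree \cite{Mer87}. Lemma~\ref{lem:fill} is a variant of an estimate for quantum expander codes \cite{LTZ15}. The verifier of Section~\ref{sec:graphs} is assembled from \cite{BFL91,RS96,BS08}. Aaronson \& Wigderson \cite{AW09} showed that a few values of a suitable low-degree extension reveal only a few message bits; see \cite{GOS24} for its use in zero knowledge. What we add is the compression of the \emph{constraints}, and a proof that both compression and encoding preserve positive semidefiniteness.

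\section{Preliminaries}

\subsection{Notations}
We write $\log$ for the base-$2$ logarithm. For a vector or matrix $\psi$, we write $|\psi|$ for its number of nonzero entries. Unit vectors are denoted by $e_i$. In a 3-CNF formula, each clause has three distinct variables.

\subsection{Local distributions and pseudo-distributions}
Let $\Omega$ be a finite set with a distinguished family of functions, called \emph{variables}. They need not be independent. A \emph{$d$-junta} is a function on $\Omega$ that is determined by at most $d$ variables. A complex function has \emph{degree at most $d$} if it is a linear combination of $d$-juntas.

\begin{df}
A \emph{local distribution of level $d$} is a linear functional $L$ on functions of degree at most $d$, with $L(1)=1$ and $L(f)\ge0$ for every nonnegative $d$-junta $f$. A \emph{pseudo-distribution of level $d$} is a linear functional $L$ on functions of degree at most $2d$, with $L(1)=1$ and $L(|f|^2)\ge0$ for every $f$ of degree at most $d$.
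\end{df}

A local distribution gives a joint probability distribution to any $d$ variables, so we use probabilistic language for events that involve at most $d$ variables. We say that $L$ \emph{satisfies} such an event if it holds almost surely. A pseudo-distribution of level $d$ is also a local distribution of level $d$. By Cauchy--Schwarz, it has the property
\begin{equation}\label{eq:CS}
L(hf)=0\quad\text{if }L(|h|^2)=0\text{ and }h,f\text{ have degree at most }d.
\end{equation}

Suppose that each variable of $\Omega'$ pulls back to a $c$-junta under a map $\Omega\to\Omega'$. Then either kind of distribution of level $cd$ on $\Omega$ gives one of level $d$ on $\Omega'$. We call this \emph{substitution}.

Let $\Omega$ be the set of stable sets of $G$, with the indicators $x_v$ as variables. Then $\las_d(G)$ is the maximum of $L(\sum_vx_v)$ over pseudo-distributions of level $d$. Now suppose that $V$ is partitioned into $\mu$ cliques, some possibly empty. The \emph{clique variable} of a part records which of its vertices, if any, is in the stable set. Let $\loc_d(G)$ be the maximum of $L(\sum_vx_v)$ over local distributions of level $d$ in the clique variables. A $d$-junta in these variables has degree at most $d$ in the $x_v$. If it is nonnegative, the same is true of its square root. Hence
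\begin{equation}\label{eq:sandwich}
\las_d(G)\le\loc_d(G)\le\mu.
\end{equation}

\subsection{Lossless expanders}

\begin{thm}[{\cite[Thm.~1.3]{GUV09}}]\label{thm:GUV}
For all integers $2\le D_*\le N$ and all $\ep\in(0,1)$, there is an explicit map $\Gamma:[N]\times[\Delta]\to[N']$ with $\Delta=O\big((\ep^{-1}\log N\log D_*)^2\big)$ and $N'\le\Delta^2D_*^2$ such that
\[
|\Gamma(X\times[\Delta])|\ge(1-\ep)\Delta|X|\qquad\text{whenever }|X|\le D_*.
\]
In particular, its table can be computed in time $\poly(N,1/\ep)$.
\end{thm}

\section{Extending pseudo-distributions}\label{sec:extension}

Let $Z$ be a finite vector space over a prime field $\F$, whose variables are linear maps. For a linear functional $\beta$ on $Z$, let $|\beta|$ be the least number of variables that determine it. For coordinate variables, this is its number of nonzero coefficients. The next lemma adds a point $z\in Z$ to a pseudo-distribution on $\Omega$, subject to equations $\beta(z)=\theta(\omega)$.

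\begin{lemma}\label{lem:ext}
Let $D\le D_1$, and let $L$ be a pseudo-distribution of level $3D_1$ on $\Omega$. Let $\MR$ be a set of pairs $(\beta,\theta)$, where $|\beta|\le2D$ and $\theta:\Omega\to\F$ is a $D_1$-junta. Assume that $(0,0)\in\MR$, and that for all $(\beta,\theta),(\beta',\theta')\in\MR$ with $|\beta-\beta'|\le2D$:
\begin{enumerate}
\item[(i)] there is a $\theta''$ with $(\beta-\beta',\theta'')\in\MR$;
\item[(ii)] for every such $\theta''$, the functional $L$ satisfies $\theta-\theta'=\theta''$.
\end{enumerate}
Then there is a pseudo-distribution $L'$ of level $D$ on $\Omega\times Z$ which agrees with $L$ on functions of $\omega$, and which satisfies $\beta(z)=\theta(\omega)$ for each pair in $\MR$ involving at most $D$ variables in total.
\end{lemma}

\begin{proof}
Write $\ee(c)=\exp(2\pi\mathrm i c/|\F|)$. A function of degree at most $d$ on $\Omega\times Z$ has a unique Fourier expansion $\sum_\beta f_\beta(\omega)\ee(\beta(z))$. Only terms with $|\beta|\le d$ occur, and each $f_\beta$ has degree at most $d$. Define
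\[
L'(f\ee(\beta))=\begin{cases}L(f\ee(\theta))&\text{if }(\beta,\theta)\in\MR,\\0&\text{if there is no such }\theta.\end{cases}
\]
By \eqref{eq:CS} and (ii) with $(\beta',\theta')=(0,0)$, the choice of $\theta$ does not matter.

For $|\beta|,|\beta'|\le D$, write $\beta\sim\beta'$ if $\beta-\beta'$ occurs in $\MR$. By (i), this is an equivalence relation. Choose a representative $\beta_0$ in each class. For each $\beta$ in that class, choose $\theta_\beta$ with $(\beta-\beta_0,\theta_\beta)\in\MR$. By (ii) and \eqref{eq:CS},
\[
L'\Big(\Big|\sum_\beta f_\beta\ee(\beta)\Big|^2\Big)=\sum_{\text{classes }A}L\Big(\Big|\sum_{\beta\in A}f_\beta\ee(\theta_\beta)\Big|^2\Big)\ge0
\]
for every function of degree at most $D$. Finally, $L'(\ee(\beta-\theta))=1$ for each pair in the last assertion. A random variable of modulus $1$ and mean $1$ equals $1$ almost surely.
\end{proof}

\section{Compressing exponential computations}\label{sec:compress}

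\subsection{Uniform systems}
A \emph{mask} is a map $\pi:\{0,1\}^K\to\{0,1\}^K$ that overwrites some fixed coordinates by fixed bits and keeps the others. A \emph{uniform system of order $K$} is a list of at most $K$ triples of masks. It has a variable $x(a)\in\F_2$ for each \emph{address} $a\in\{0,1\}^K$. For each triple $(\pi_1,\pi_2,\pi_3)$ and each $a$, it has the NAND constraint
\begin{equation}\label{eq:nand}
x(\pi_1a)\,x(\pi_2a)+x(\pi_3a)+1=0.
\end{equation}

\begin{pro}\label{pro:uniform}
Let $\mathcal L\in\EXP$. Given $u$, one can construct in polynomial time a uniform system, whose order $K\ge|u|$ is a power of $2$, with the following properties. If $u\in\mathcal L$, the system is satisfiable. If $u\notin\mathcal L$, every local distribution of level $K$ violates some constraint with probability more than $2^{-K}$.
\end{pro}

\begin{proof}
Take a one-tape machine for $\mathcal L$ which finishes within $2^s$ steps on a cyclic tape of $2^s$ cells, leaving its answer in cell $0$. Here $s=\poly(|u|)$ is sufficiently large. Encode the content of a cell, including the state if the head is there, in the field $\mathbb E$ of order $2^{2s}$, with blank equal to $0$. A cell is then updated by applying to it and its two neighbors a polynomial $\rho$, whose total degree $\delta\ge1$ is bounded by a constant.

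Let $C_\tau$ be the multilinear polynomial on $\mathbb E^s$ that extends the configuration at time $\tau$. The configuration shifted by one cell has the multilinear extension
\[
C^+_\tau(\xi)=\xi_1\cdots\xi_sC_\tau(0)+\sum_{i=1}^s(1-\xi_i)\xi_{i+1}\cdots\xi_s\,C_\tau(\xi_1,\dots,\xi_{i-1},1,0,\dots,0).
\]
There is a similar formula for the opposite shift $C^-_\tau$. We obtain $C_{\tau+1}$ from $\rho(C_\tau^-,C_\tau,C_\tau^+)$ by applying $f\mapsto(1-\xi_i)f|_{\xi_i=0}+\xi_if|_{\xi_i=1}$ for $i=1,\dots,s$.

This gives polynomials $f_0=C_0,f_1,\dots,f_T=C_{2^s}$ of degree at most $\delta$ in each variable, where $T=(s+1)2^s$. The polynomial $f_0$ can be evaluated in polynomial time. The value $f_{j+1}(\xi)$ can be computed in polynomial time from $j$, $\xi$, and the values of $f_j$ at $O(s)$ points. Each of these points is obtained from $\xi$ by overwriting some coordinates with $0$ or $1$, following one of $O(s)$ fixed patterns.

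Fix $\mathbb E_0\subseteq\mathbb E$ of size $\delta+1$ containing $0$ and $1$. Introduce unknowns $F_j(\xi)\in\mathbb E$, with the following conditions:
\begin{enumerate}
\item[(a)] $F_0(\xi)=f_0(\xi)$, and $F_T(0)$ is the accepting content;
\item[(b)] $F_{j+1}(\xi)$ is obtained from $F_j$ by the recurrence above;
\item[(c)] for each $i$, the value $F_j(\xi)$ is obtained by degree-$\delta$ interpolation from the values of $F_j$ at the points where $\xi_i$ is replaced by an element of $\mathbb E_0$.
\end{enumerate}
If $u\in\mathcal L$, then $F_j=f_j$ is a solution.

Suppose that a local distribution of level $\poly(s)$ violates each single condition with probability at most $\eta=2^{-2s}$. Call $F_j(\xi)$ \emph{wrong} if it differs from $f_j(\xi)$. Let $\xi$ be uniform, and obtain $\xi'$ from it by overwriting fixed coordinates with fixed bits. We claim that
\begin{equation}\label{eq:wrong}
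\Pr[F_j(\xi')\text{ is wrong and }F_j(\xi)\text{ is not}]\le s(\delta+1)\eta.
\end{equation}
To see this, restore the overwritten coordinates one at a time. When we restore coordinate $i$, the joint distribution of the $\delta+1$ values used in (c) does not depend on $\xi_i$. If one of them is wrong, their interpolant agrees with the restriction of $f_j$ at no more than $\delta$ values of $\xi_i$. So this step turns a wrong value into a correct one with probability at most $\delta/|\mathbb E|+\eta$. This proves \eqref{eq:wrong}.

Let $\ep_j$ be the probability that $F_j$ is wrong at a uniform point. By (a), (b) and \eqref{eq:wrong}, we have $\ep_0\le\eta$ and $\ep_{j+1}\le\ep_j+O(s^2\eta)$. Applying \eqref{eq:wrong} once more shows that $F_T(0)$ is wrong with probability $O(s^32^{-s})<1-\eta$. By (a), the machine accepts $u$.

It remains to express (a)--(c) as a uniform system. An address consists of a table name followed by the bits of $j$ and $\xi$, and there is one table for each bit of $F_j(\xi)$. Split (b) according to the number of trailing ones of $j$. Within each case, $j$ and $j+1$ are obtained from a common string by masks. Thus (a)--(c) form $\poly(s)$ families. Each says that, for all $a$, a NAND circuit of size $\poly(s)$ accepts the bits of $(j,\xi)$ together with certain bits $x(\pi a)$.

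Add a table for each gate, and one for each bit of $(j,\xi)$. The constants $0$ and $1$ can be forced by NAND constraints, using $1=\mathrm{NAND}(z,\mathrm{NAND}(z,z))$. The table of an address bit is then forced by two triples, one for each value of that bit. We also force each output gate to be $1$. Every condition now follows from $\poly(s)$ constraints \eqref{eq:nand}. Padding the addresses to a large enough length $K=\poly(s)$ completes the proof.
\end{proof}

\subsection{Hashing the addresses}
For the rest of this section, $K=2^\kappa$ is sufficiently large, and
\begin{equation}\label{eq:params}
W=K^{36\kappa},\qquad k=(36W^4)^{\kappa+1}=2^{O(\kappa^3)}.
\end{equation}
Fix an integer $D$ with $k\le D\le2^K$. Put $D_*=kD$ and $S=\{0,\dots,D_*^3-1\}$. Since $\log D_*\le2K$, Theorem~\ref{thm:GUV} with $\ep=1/(2K^2)$ gives a map $\Gamma:S^2\times[\Delta]\to S$ with $\Delta\le K^9$.

For $0\le j\le\kappa$ and a \emph{seed} $i\in[\Delta]^j$, define $h_i:\{0,1\}^{2^j}\to S$ recursively. For $j=0$ it is the inclusion. For a string with halves $a',a''$, set
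\[
h_{(i,\iota)}(a'a'')=\Gamma\big((h_i(a'),h_i(a'')),\iota\big).
\]
Let $\eta(a)\in\F_2^{[\Delta]^j\times S}$ be the vector with ones at the $\Delta^j$ positions $(i,h_i(a))$. Then
\begin{equation}\label{eq:T}
\eta(a'a'')=T_j\big(\eta(a')\otimes\eta(a'')\big)
\end{equation}
for a matrix $T_j$ with at most $\Delta$ ones per column. Its column $((i,z'),(i,z''))$ has ones in the rows $((i,\iota),\Gamma((z',z''),\iota))$, and its columns with two different seeds are zero.

Given a set $X$ of columns of a binary matrix, call an entry $1$ of a column in $X$ \emph{private} if the other columns of $X$ vanish in its row. The matrix is \emph{peelable} if every nonempty set of at most $D_*$ columns contains a column in which more than half of the ones are private.

\begin{lemma}\label{lem:peel}
For $j\le\kappa$, the matrix with columns $\eta(a)$, $a\in\{0,1\}^{2^j}$, is peelable.
\end{lemma}

\begin{proof}
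Call a family of maps \emph{$\gamma$-lossless} if each set $X$ with $|X|\le D_*$ has average image size at least $(1-\gamma)|X|$. A map \emph{isolates} $a\in X$ if no other element of $X$ has the same image. A map $h$ isolates at least $2|h(X)|-|X|$ elements. So in a $\gamma$-lossless family, each such nonempty $X$ has an element isolated by at least a $1-2\gamma$ fraction of the maps. Conversely, if each such $X$ has an element isolated by at least a $1-\gamma$ fraction, then removing elements one at a time shows that the family is $\gamma$-lossless.

Suppose that $(h_i)$ is $\gamma_j$-lossless at length $2^j$, and let $X$ be a set of at most $D_*$ pairs. Choose $a'$ as above in the first projection of $X$, and then $a''$ in the fiber over $a'$. The pair $(a',a'')$ is isolated by at least a $1-4\gamma_j$ fraction of the maps $h_i\times h_i$. Hence these maps are $4\gamma_j$-lossless. Composing with $\Gamma$ shows that we may take $\gamma_{j+1}=4\gamma_j+\ep$. Since $\gamma_0=0$, we get $\gamma_j\le\ep K^2/3=1/6$. Thus some column has at least two thirds of its ones private.
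\end{proof}

\begin{lemma}\label{lem:inverse}
Let $H$ be peelable, let $X$ be a set of at most $D_*$ columns, and give each row a weight $w_i\ge0$. There is a matrix $G$ over $\F_2$ with $GHe_a=e_a$ for all $a\in X$, and
\[
\sum_iw_i|Ge_i|\le\sum_iw_i.
\]
In particular, $|\psi|\le|H\psi|$ for every vector $\psi$ with $|\psi|\le D_*$.
\end{lemma}

\begin{proof}
We use induction on $|X|$, starting with $G=0$. Choose $a\in X$ whose private ones lie in a set of rows $P$ and whose other ones lie in a set $O$, with $|P|>|O|$. Let $p\in P$ have the smallest weight.

Let $G_1$ be the matrix for $X\setminus\{a\}$, with the weights changed to $0$ on $P$ and increased by $w_p$ on $O$. The remaining columns vanish on $P$, so we may assume $G_1e_i=0$ for $i\in P$. Define
\[
Gz=z_pe_a+G_1(z+z_pHe_a).
\]
This is a left inverse on $X$. We have $Ge_i=G_1e_i$ for $i\ne p$, and $|Ge_p|\le1+\sum_{i\in O}|G_1e_i|$. Therefore
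\[
\sum_iw_i|Ge_i|\le w_p+\sum_{i\notin P}w_i+|O|w_p\le\sum_iw_i.
\]
For the last assertion, let $X$ be the support of $\psi$, and let $w$ be the indicator of the support of $H\psi$.
\end{proof}

We can now prove the filling inequality.

\begin{lemma}\label{lem:fill}
Let $H_1,H_2$ be peelable, with at most $W$ ones per column. Let $\phi_1,\phi_2$ be matrices over $\F_2$ with $|\phi_1|,|\phi_2|\le D_*$, and put $\beta=H_1\phi_1+\phi_2H_2^T$. There is a matrix $\psi$ with
\[
|\phi_1+\psi H_2^T|\le|\beta|,\qquad|\phi_2+H_1\psi|\le(W+1)|\beta|,\qquad|\psi|\le|\phi_1|+|\beta|.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:inverse} to $H_1$. Take $X$ to index the nonzero rows of $\phi_1$, and let $w_i$ be the number of ones in row $i$ of $\beta$. Put $\psi=G\phi_2$. Then $\phi_1+\psi H_2^T=G\beta$, which gives the first inequality. Next,
\[
(\phi_2+H_1\psi)H_2^T=\beta+H_1G\beta,\qquad\psi H_2^T=\phi_1+G\beta.
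\]
Every row of $\psi$ and of $\phi_2+H_1\psi$ is supported on the nonzero columns of $\phi_2$, of which there are at most $D_*$. The other two inequalities follow by applying the last assertion of Lemma~\ref{lem:inverse} to $H_2$, row by row.
\end{proof}

\subsection{A short formula}

\begin{pro}\label{pro:compress}
Given a uniform system of order $K$ and an integer $D$ with $k\le D\le2^K$, one can construct in time $D^{O(\kappa)}$ a 3-CNF formula $\Phi$ with the following properties.
\begin{enumerate}
\item If the system is satisfiable, then some pseudo-distribution of level $D$ satisfies all clauses of $\Phi$.
\item There are $k$-juntas $\tilde x(a)$ in the variables of $\Phi$ such that each constraint \eqref{eq:nand} for $\tilde x$ is implied by at most $k$ clauses of $\Phi$.
\end{enumerate}
\end{pro}

\begin{proof}
\emph{Construction.} Start with a vector $y$ of variables over $\F_2$, indexed by $[\Delta]^\kappa\times S$, and put $\tilde x(a)=\langle y,\eta(a)\rangle$. We treat each triple of masks as follows.

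Repeatedly halving $\{1,\dots,K\}$ gives a binary tree of blocks $B$. Masks act on $\{0,1\}^B$ by restriction. Let $H_B$ be the matrix with columns
\[
H_Be_a=\eta(a)\otimes\eta(\pi_1a)\otimes\eta(\pi_2a)\otimes\eta(\pi_3a)\qquad(a\in\{0,1\}^B).
\]
It has at most $\Delta^{4\kappa}\le W$ ones per column. It is peelable, by Lemma~\ref{lem:peel} applied to the first factor. If $B$ has halves $B_1,B_2$, then \eqref{eq:T} gives
\begin{equation}\label{eq:TB}
H_B=T_B(H_{B_1}\otimes H_{B_2}),
\end{equation}
where $T_B$ has at most $\Delta^4$ ones per column.

A \emph{task} is a pair $(B,u)$, where $u$ is a vector of variables indexed by the rows of $H_B$. Its \emph{goals} are the equations $\langle u,H_Be_a\rangle=0$ for $a\in\{0,1\}^B$.

Let $o$ be the indicator vector of the positions with one fixed seed, so that $\langle o,\eta(a)\rangle=1$ for all $a$. For the root block, create a task with new variables $u$, and impose the equations
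\begin{equation}\label{eq:root}
u=o\otimes(y\otimes y\otimes o+o\otimes o\otimes y+o\otimes o\otimes o).
\end{equation}
Under these equations, its goals are exactly the constraints \eqref{eq:nand} for $\tilde x$.

For a task with $|B|=1$, impose its two goals. For a task with $|B|>1$, view $T_B^Tu$ as a matrix, introduce matrices $v,w$ of new variables, and impose the equations
\begin{equation}\label{eq:split}
v+w=T_B^Tu.
\end{equation}
Then create a task on $B_1$ for each column of $v$, and a task on $B_2$ for each row of $w$. The goals of these new tasks say that $H_{B_1}^Tv=0$ and $wH_{B_2}=0$.

Each task has $D^{O(1)}$ variables and children, and the recursion has depth $\kappa$. Each imposed scalar equation has at most $W$ variables. Encode it by $O(W)$ clauses in the usual way, with auxiliary variables that are functions of its variables. This gives $\Phi$ in time $D^{O(\kappa)}$.

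\emph{Proof of (2).} By \eqref{eq:TB}, a goal of a task with $|B|>1$ is the sum of at most $W^2$ equations \eqref{eq:split} and at most $2W$ goals of its children. Thus a constraint \eqref{eq:nand} follows from at most $(3W^2)^\kappa+W$ imposed equations, and hence from at most $k$ clauses.

\emph{Proof of (1).} Let $x$ be a solution of the uniform system. Apply Lemma~\ref{lem:ext} at level $D'=D_*/6$, with $\Omega$ a single point. Let $\MR$ consist of the pairs
\[
\beta=\sum_a\psi_a\eta(a),\qquad\theta=\sum_a\psi_ax(a),\qquad\text{with }|\psi|,|\beta|\le2D'.
\]
Conditions (i) and (ii) follow from the last assertion of Lemma~\ref{lem:inverse}, applied to a sum of two and of three such vectors $\psi$, respectively. We obtain a pseudo-distribution on $y$ satisfying $\tilde x(a)=x(a)$ for all $a$. After substituting \eqref{eq:root}, it has level $D_*/12$ and satisfies the goals of all root tasks.

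Suppose that $L$ has level $D_0\le D_*$ and satisfies all equations imposed so far, as well as the goals of all tasks at the current depth. Put $D'=D_0/(18W^3)$. We apply Lemma~\ref{lem:ext} at level $D'$ to add the matrices $v$ of all these tasks at once. For a single task, write $H_1=H_{B_1}$ and $H_2=H_{B_2}$. Associate to matrices $\phi_1,\phi_2$ the pair
\[
\beta=H_1\phi_1+\phi_2H_2^T,\qquad\theta=\langle\phi_2H_2^T,T_B^Tu\rangle,
\]
where $\beta$ acts on $v$. Let $\MR$ consist of the sums of such pairs over all tasks for which, in total, $|\beta|\le2D'$ and $|\phi_1|+|\phi_2|\le6WD'$. Each $\theta$ is then a $6W^3D'$-junta. Since $18WD'\le D_*$, Lemma~\ref{lem:fill} applies, task by task, to any sum of at most three members of $\MR$.

For (i), add two members, and replace $(\phi_1,\phi_2)$ by $(\phi_1+\psi H_2^T,\ \phi_2+H_1\psi)$. This leaves $\beta$ unchanged and brings the total weight to at most $2(W+2)D'\le6WD'$.

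For (ii), add three members whose functionals sum to $\beta=0$. Lemma~\ref{lem:fill} gives $\phi_2=H_1\psi$, with $|\psi|\le18WD'$ in total. By \eqref{eq:TB}, each task contributes
\[
\langle H_1\psi H_2^T,T_B^Tu\rangle=\sum_{a',a''}\psi_{a',a''}\langle H_Be_{a'a''},u\rangle
\]
to the sum of the three functions $\theta$. This sum is therefore a sum of left-hand sides of goals, involving at most $18W^2D'\le D_0$ variables. So it vanishes almost surely.

Now define $w$ by \eqref{eq:split}, which costs a factor of at most $2W$ in the level. The pairs with $|\phi_1|+|\phi_2|=1$ show that the goals of all children are satisfied. The new level is $D_0/(36W^4)$. After $\kappa$ rounds, the level is $3W^4D$ and all imposed equations are satisfied. Substituting the auxiliary variables of the clauses leaves a level of at least $D$.
\end{proof}

\section{Creating a gap}\label{sec:graphs}

In this section we prove the following statement about arbitrary formulas.

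\begin{pro}\label{pro:pcp}
There is an absolute integer constant $c$ for which the following holds. Let $\Phi$ be a 3-CNF formula with variables indexed by $\{0,1\}^m$, where $m\ge2$, and let $g\ge2$ be an integer. In time $2^{O(m^3\log m\log g)}$ one can construct a graph $G$, partitioned into $\mu$ cliques, with these properties.
\begin{enumerate}
\item If a pseudo-distribution of level at least $(cm^2r\log g)^2$ satisfies all clauses of $\Phi$, then $\las_r(G)=\mu$.
\item Let $d_0\ge3$ and $\lambda\ge\max\{10,\log4g\}$ be integers. If $\loc_d(G)\ge\mu/g$ for some $d\ge d_0(m\lambda g)^c$, then some local distribution of level $d_0$ violates each clause of $\Phi$ with probability at most $2^{-\lambda}$.
\end{enumerate}
\end{pro}

\subsection{The graph}
Put $M=3m+3$, and let $\F$ have prime order $q$ with $26M<q\le52M$. Write $\xi\in\F^M$ as $(\xi^1,\xi^2,\xi^3,\xi^0)$, with \emph{blocks} $\xi^1,\xi^2,\xi^3\in\F^m$ and $\xi^0\in\F^3$. Identify the clause ``$y(b^j)=b^0_j$ for some $j\in\{1,2,3\}$'' with the point $b\in\{0,1\}^M$. Let $\varphi$ be the multilinear extension of the indicator function of the clauses. For $\hat y:\F^m\to\F$, put
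\[
Q[\hat y](\xi)=\varphi(\xi)\prod_{j=1}^3\big(\hat y(\xi^j)-\xi^0_j\big).
\]
Then $\hat y$ satisfies all clauses exactly when $Q[\hat y]$ vanishes on the cube $\{0,1\}^M$.

A proof consists of two tables, $\hat y:\F^m\to\F$ and $R:\F^M\to\F^M$. They are meant to satisfy
\begin{equation}\label{eq:identity}
Q[\hat y](\xi)=\sum_{i=1}^M\xi_i(1-\xi_i)R_i(\xi).
\end{equation}
A \emph{line} is an affine map $\F\to\F^M$, possibly constant. A \emph{view} of a line assigns values to the at most $4q$ table entries that occur in \eqref{eq:identity} along it. The view is \emph{accepted} if \eqref{eq:identity} holds along the line, and each of the functions
\begin{equation}\label{eq:functions}
\hat y(\xi^1),\ \hat y(\xi^2),\ \hat y(\xi^3),\ R_1(\xi),\ \dots,\ R_M(\xi)
\end{equation}
is a polynomial of degree at most $8M$ in the parameter of the line.

Put $\gamma=1/(2^{21}q)$ and $t=\lceil\gamma^{-1}\ln4g\rceil$. A \emph{site} is a $t$-tuple of lines, and $\mu=q^{2Mt}$ is the number of sites. A vertex of $G$ is a site together with mutually consistent accepted views of its lines. Two vertices are adjacent if they disagree on a table entry. The vertices at one site form a clique. The construction takes time $q^{O(qMt)}=2^{O(m^3\log m\log g)}$.

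\subsection{Completeness}
Let $P_j$ denote the polynomials of degree at most $j$ in each variable, in $m$ or $M$ variables according to the context. For a point $b$ of the cube, let $\eq_b\in P_1$ be its indicator on the cube. For a set $Y$ of points, define
\begin{align*}
I_Y&=\{p\in P_1:\ p\text{ vanishes on }Y\},\\
J^j_Y&=\mathrm{span}\{pp'f:\ p,p'\in I_Y,\ f\in P_j\},\\
B_Y&=\{b\text{ in the cube}:\ p(b)=0\text{ for all }p\in I_Y\}.
\end{align*}
Evaluations at distinct cube points are linearly independent on $P_1$, and $I_Y$ has codimension at most $|Y|$. Hence $|B_Y|\le|Y|$. For each $b\notin B_Y$, there is a $p_b\in I_Y$ with $p_b(b)=1$. It follows that
\begin{equation}\label{eq:hide}
p_b^2\eq_b\text{ lies in }J^1_Y\text{ and agrees with }\eq_b\text{ on the cube.}
\end{equation}

Let $\Sigma:(P_8)^M\to P_{10}$ be the linear map sending $R$ to the right-hand side of \eqref{eq:identity}. By polynomial division, for $j\le8$, any $f\in P_j$ that vanishes on the cube equals $\Sigma R$ for some $R\in(P_j)^M$.

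\begin{lemma}\label{lem:divide}
Let $Y\subseteq\F^M$. If $f\in J_Y^4$ vanishes on the cube, then $f=\Sigma R$ for some $R\in(P_8)^M$ that vanishes on $Y$.
\end{lemma}

\begin{proof}
It suffices to write $f$ as a sum of products $f_1f_2$, where $f_1\in P_i$ vanishes on $Y$, $f_2\in P_j$ vanishes on the cube, and $i+j\le8$. We can then apply division to each $f_2$.

Note that $f\in P_6$, that $f$ vanishes on $Y$, and that $f=\sum_bf\eq_b$. For $b\notin B_Y$, write
\[
f\eq_b=p_b\cdot(f\eq_b)+f\cdot\big((1-p_b)\eq_b\big).
\]
For $b\in B_Y$, the polynomial $f\eq_b$ is a sum of products $p\cdot(p'f'\eq_b)$ with $p,p'\in I_Y$ and $f'\in P_4$. The second factor vanishes on the cube because $p'(b)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:pcp}(1)]
Put $D=4qtr=O(m^2r\log g)$. For a suitable $c$, we are given a pseudo-distribution of level $324D^2$ on Boolean assignments $y$. We extend it twice.

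\emph{Adding $\hat y$.} Let $Z=P_3$ in $m$ variables. As variables on $Z$, take the quotient maps $Z\to Z/J^1_Y$ for $Y\subseteq\F^m$ with $|Y|\le18D$. The variable for $Y$ determines the values of $\hat y$ on $Y$. Let $\MR$ consist of all pairs
\[
\beta=\sum_{b\in\{0,1\}^m}c_b\,\hat y(b),\qquad\theta=\sum_{b\in\{0,1\}^m}c_b\,y(b),\qquad\text{with }|\beta|\le6D.
\]
Such a $\beta$ vanishes on some $J_Y^1$ with $|Y|\le108D^2$. By \eqref{eq:hide}, $c_b=0$ outside $B_Y$, so $\theta$ is a $108D^2$-junta. Conditions (i) and (ii) of Lemma~\ref{lem:ext} hold by linearity. We obtain a pseudo-distribution of level $3D$ that satisfies $\hat y(b)=y(b)$ for all $b$. In particular, $\hat y$ satisfies each clause almost surely.

\emph{Adding $R$.} Now let $Z=(P_8)^M$ in $M$ variables, with the evaluations $R\mapsto R(\xi)$ as variables. Consider a set $Y\subseteq\F^M$ with $|Y|\le2D$, and a linear functional $\omega$ on $P_{10}$ such that
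\[
\omega\text{ vanishes on }J_Y^4,\qquad\omega(\Sigma R)\text{ depends only on }R|_Y.
\]
Let $\MR$ consist of all resulting pairs $\beta=\omega\circ\Sigma$ and $\theta=\omega(Q[\hat y])$.

Each $\theta$ is a $1$-junta. Indeed, let $Y'$ be the set of blocks of points of $Y$, so that $|Y'|\le6D$. If $\hat y'-\hat y\in J^1_{Y'}$, then changing the three factors of $Q$ one at a time shows that $Q[\hat y']-Q[\hat y]\in J_Y^4$.

For (i), we show that the functionals occurring in $\MR$ are exactly those $\beta$ with $|\beta|\le2D$ that vanish on $\ker\Sigma$. Take such a $\beta$, depending only on $R|_Y$ with $|Y|\le2D$. It induces a functional on the image of $\Sigma$. By Lemma~\ref{lem:divide}, this functional vanishes on the intersection of that image with $J_Y^4$. It therefore extends to a functional $\omega$ on $P_{10}$ that vanishes on $J_Y^4$.

For (ii), let $\omega,\omega',\omega''$ define the three pairs, and put $\bar\omega=\omega-\omega'-\omega''$. Then $\bar\omega$ vanishes on the image of $\Sigma$, and on some $J_Y^4$ with $|Y|\le6D$. By the first property, for $f\in P_4$ the value $\bar\omega(f)$ depends only on the values of $f$ on the cube. By the second property and \eqref{eq:hide}, $\bar\omega(\eq_b)=0$ for $b\notin B_Y$. Hence
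\[
\theta-\theta'-\theta''=\sum_{b\in B_Y}\bar\omega(\eq_b)\,Q[\hat y](b).
\]
This vanishes when at most $6D$ specified clauses hold. One variable determines all these clauses, and each of them holds almost surely. This proves (ii).

Lemma~\ref{lem:ext} with $D_1=D$ gives a pseudo-distribution of level $D$. Taking $\omega$ to be evaluation at $\xi$ shows that it satisfies \eqref{eq:identity} at each point. The degree conditions on lines hold identically, so each site is accepted almost surely. Finally, map $(\hat y,R)$ to the stable set of all vertices that agree with it. Each $x_v$ pulls back to a $4qt$-junta. Substitution gives a pseudo-distribution of level $r$ and value $\mu$.
\end{proof}

\subsection{Soundness}
For $b,\zeta,\zeta'\in\F^M$, the \emph{grid} at $b$ with directions $\zeta,\zeta'$ consists of the $2(q-1)$ lines
\[
z\mapsto b+z\zeta+z'\zeta'\quad(z'\ne0),\qquad z'\mapsto b+z\zeta+z'\zeta'\quad(z\ne0).
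\]
If the directions are independent and uniform, then each of these lines is uniform, for every $b$.

\begin{lemma}\label{lem:grid}
Suppose that the lines of a grid have consistent accepted views. For $j=1,2,3$, the functions $z\mapsto\hat y(b^j+z\zeta^j)$ and $z\mapsto\hat y(b^j+z\zeta'^j)$ on $\F\setminus\{0\}$ extend to polynomials of degree at most $8M$ with a common value $c_j$ at $0$. If $b$ is a clause, then $c_j=b^0_j$ for some $j$.
\end{lemma}

\begin{proof}
By interpolation, each function in \eqref{eq:functions} agrees, for $z,z'\ne0$, with a polynomial of degree at most $8M$ in each of $z$ and $z'$. The degree conditions on the full lines extend this agreement to all $(z,z')\ne(0,0)$. This proves the first assertion.

On $z'=0$, both sides of \eqref{eq:identity} become polynomials of degree at most $25M<q-1$. They agree for $z\ne0$, and hence also at $z=0$. There the right-hand side vanishes if $b$ is in the cube.
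\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:pcp}(2)]
Take a local distribution attaining $\loc_d(G)$. Call a site \emph{occupied} if the stable set has a vertex there. A uniform site is occupied with probability at least $1/g$.

All probabilities below are over both our random samples and the local distribution. We repeatedly use the fact that the values at independent, identically distributed positions form an exchangeable sequence.

\emph{Step 1: from sites to lines.} For each line $\ell$ and each $i\in[t]$, sample $U=2gt$ independent uniform sites whose $i$-th line is $\ell$. Say that $\ell$ is \emph{covered} if one of its $tU$ sites is occupied, and give it the corresponding view. These views are accepted and mutually consistent. Substituting, and averaging over the samples, gives a local distribution of level $\lfloor d/(tU)\rfloor$ with one variable for each line.

By exchangeability, a uniform site is occupied while its $i$-th line is uncovered with probability at most $1/(U+1)$. So $t$ independent uniform lines are all covered with probability at least $1/(2g)$.

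\emph{Step 2: conditioning.} Sample $s=\lambda/\gamma\ge t$ independent uniform lines. Let $\mathcal E$ be the event that at most $\lambda$ of them are uncovered. If $\mathcal E$ fails, the first $t$ are all covered with conditional probability at most $(1-\gamma)^t\le1/(4g)$. Hence $\Pr[\mathcal E]\ge1/(4g)$.

Sample $\lambda$ further lines. If $\mathcal E$ holds and these are all uncovered, then at most $2\lambda$ of the $s+\lambda$ lines are uncovered. By exchangeability, this has probability at most $(2\lambda/s)^\lambda=(2\gamma)^\lambda$.

From now on, condition on $\mathcal E$ and average over the $s$ sampled lines. This gives a local distribution whose level is smaller by $s$. Since $4g\le2^\lambda$, it satisfies
\begin{equation}\label{eq:tail}
\Pr[\lambda\text{ independent uniform lines are all uncovered}]\le(4\gamma)^\lambda.
\end{equation}
Call a grid \emph{good} if all its lines are covered, and \emph{bad} otherwise. Put $N=16\lambda$. A \emph{family} is a list of at most $N$ grids at fixed points, with all directions independent and uniform. It \emph{fails} if at least $\lambda$ of its grids are bad. By \eqref{eq:tail}, a family fails with probability at most
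\[
2^N(2q)^\lambda(4\gamma)^\lambda=4^{-\lambda}.
\]

\emph{Step 3: decoding.} For each $v\in\{0,1\}^m$, independently sample a family of $N$ \emph{voting grids} at $(v,0,0,0)$. Let $z_{v,i}$ be the first block of the first direction of the $i$-th grid. If this grid is good, it votes for the value $c_1$ of Lemma~\ref{lem:grid}, which is the extrapolation of $\hat y$ to $v$ in direction $z_{v,i}$. Set $y(v)=1$ if there are more than $N/2$ votes for $1$, and $y(v)=0$ otherwise. Averaging over the grids gives a local distribution on $y$.

Fix a clause $b$. For the analysis we sample further grids, choosing all unspecified coordinates of their directions independently and uniformly.
\begin{itemize}
\item For each $v\in\{b^1,b^2,b^3\}$ and each pair $i<i'$ in $[N]$, take a \emph{comparison grid} at $(v,0,0,0)$ whose two directions have first blocks $z_{v,i}$ and $z_{v,i'}$.
\item For each $i\in[N]$, take a \emph{clause grid} at $b$ whose first direction has blocks $z_{b^1,i}$, $z_{b^2,i}$, $z_{b^3,i}$.
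\end{itemize}
The clause grids form a family, since the three variables are distinct. Decomposing the complete graph on $[N]$ into perfect matchings splits the comparison grids of each variable into $N-1$ families. Together with the voting grids, we have at most $4N$ families. So with probability at least $1-64\lambda4^{-\lambda}\ge1-2^{-\lambda}$, none of them fails. We show that $y$ then satisfies the clause.

For $v=b^j$, fewer than $\lambda$ voting grids and fewer than $\lambda N$ comparison grids are bad. So some index with a good voting grid belongs to fewer than $4\lambda$ bad comparison grids. Let $c_j$ be its vote. By Lemma~\ref{lem:grid}, all but fewer than $5\lambda$ indices vote for $c_j$.

Since $N=16\lambda$, some index votes for $c_j$ at $b^j$ for all three $j$, and also has a good clause grid. Lemma~\ref{lem:grid} gives $c_j=b_j^0$ for some $j$. This value has more than $11\lambda$ votes, so $y(b^j)=b_j^0$.

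Steps 2 and 3 involve $O(q\lambda^2d_0)$ lines at a time, including those needed to decode $d_0$ variables. It therefore suffices to start from level $O(t^2gq\lambda^2d_0)$, which is at most $d_0(m\lambda g)^c$ for a suitable $c$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We may assume that $u$ is long, since finitely many words can be handled directly. Apply Proposition~\ref{pro:uniform} to obtain a uniform system of order $K=2^\kappa$, with $\kappa=\Theta(\log|u|)$. With $k$ from \eqref{eq:params} and $c$ from Proposition~\ref{pro:pcp}, set
\[
g=2^{\kappa^4},\qquad r=g^{c+1},\qquad D=(gr^C)^2,\qquad d_0=Kk,\qquad\lambda=2K.
\]
Then $k\le D\le2^K$. Proposition~\ref{pro:compress} gives a formula $\Phi$ with $m=O(\kappa\log D)=O(\kappa^5)$. Proposition~\ref{pro:pcp} then gives a graph $G$, partitioned into $\mu$ cliques. The total running time, and hence also $n+\mu$, is $2^{O(\kappa^{19}\log\kappa)}$. In particular,
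\begin{equation}\label{eq:gap}
g\ge2\cdot2^{(\log(n+\mu))^{1/5}}.
\end{equation}

If $u\in\mathcal L$, then $\Phi$ is satisfied by a pseudo-distribution of level $D\ge(cm^2r^C\log g)^2$. Hence $\las_{r^C}(G)=\las_r(G)=\mu$.

Let $u\notin\mathcal L$, and suppose that $\loc_r(G)\ge\mu/g$. Since $d_0(m\lambda)^c=2^{O(\kappa^3)}\le g$, Proposition~\ref{pro:pcp}(2) applies. It gives a local distribution of level $Kk$ that violates each clause with probability at most $2^{-2K}$. Substituting the juntas $\tilde x(a)$, we obtain a local distribution of level $K$ that violates each constraint of the uniform system with probability at most $k2^{-2K}\le2^{-K}$. This contradicts Proposition~\ref{pro:uniform}. Thus
\begin{equation}\label{eq:no}
\loc_r(G)<\mu/g,
\end{equation}
and the theorem follows from \eqref{eq:sandwich} and \eqref{eq:gap}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Replacing $r$ by $\min\{r,n\}$ does not change $\las_r(G)$. An approximation within the stated factor distinguishes the two cases of Theorem~\ref{thm:main}. An algorithm as in (1) would therefore decide every language in $\EXP$ in time $\exp\big(2^{O((\log|u|)^{20/21})}\big)=2^{o(|u|)}$, contradicting the time hierarchy theorem. An algorithm as in (2) would decide every such language in space $2^{O(\log^{20}|u|)}$.
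\end{proof}

\section{Application to copositive programs}

We compare the copositive bounds with $\las_d$ and $\loc_d$. In this section $d=r+2$ and $s=\sum_vx_v$.

Call a linear functional $\Lambda$ on forms of degree $d$ \emph{admissible} if $\Lambda(s^d)=1$, and $\Lambda$ is nonnegative on each form $x^\beta p^2$ with $\deg p\le1$. If $M\notin\MQ^{(r)}$, a separating hyperplane gives an admissible $\Lambda$ with $\Lambda(s^rx^TMx)\le0$. The normalization is possible because $\Lambda$ is nonzero and is nonnegative on monomials.

Let $G$ have $n$ vertices, partitioned into $\mu$ cliques. For a part $A$, put $X_A=\sum_{v\in A}x_v$. Let $E'$ be the set of edges between different parts. Define $\delta_G=((n+1)^2\mu)^{-d}$ and
\begin{equation}\label{eq:F}
F_G(x)=x^T(I+A_G)x-\frac{s^2}\mu=\sum_A\Big(X_A-\frac s\mu\Big)^2+2\sum_{uv\in E'}x_ux_v.
\end{equation}

\begin{lemma}\label{lem:round}
If $\Lambda$ is admissible and $\Lambda(s^rF_G)\le\delta_G^2$, then there is a local distribution $L$ of level $d$ in the clique variables with $L(x_v)\ge\frac\mu2\Lambda(x_vs^{d-1})$ for all $v$.
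\end{lemma}

\begin{proof}
Write $\delta=\delta_G$ and $x^S=\prod_{v\in S}x_v$. For a set $S$ of at most $d$ vertices from different parts, put $y_S=\mu^{|S|}\Lambda(x^Ss^{d-|S|})\ge0$. By \eqref{eq:F}, we have $y_S\le\mu^d\delta^2$ if $S$ is not stable.

If $|S|<d$, write $x^Ss^{d-1-|S|}=p\ell$, where $0\le p\le s^r$ and $0\le\ell\le s$ coefficientwise. By Cauchy--Schwarz,
\[
\Lambda\big(p\ell(X_A-s/\mu)\big)^2\le\Lambda(p\ell^2)\,\Lambda\big(p(X_A-s/\mu)^2\big)\le\delta^2.
\]
Hence $|y_S-\sum_{v\in A}y_{S\cup\{v\}}|\le\mu^d\delta$ for each part $A$ disjoint from $S$.

The monomials $x^S$ with $S$ stable and $|S|\le d$ form a basis of the functions of degree at most $d$ on stable sets. Define $L_0(x^S)=y_S$ on this basis. The two estimates above give
\[
|L_0(x^S(1-X_A))|\le(n+1)\mu^d\delta
\]
when $S$ is stable, $|S|<d$ and $S\cap A=\emptyset$.

The indicator of an attainable assignment to at most $d$ clique variables has the form $x^S\prod_A(1-X_A)$. If the product is empty, $L_0$ is nonnegative on it. Otherwise, expanding all factors but one shows that its value is at least $-(n+1)^d\mu^d\delta=-(n+1)^{-d}$. The uniform distribution on stable sets of size at most $d$ gives this assignment probability at least $(n+1)^{-d}$. We take $L$ to be the average of that distribution and $L_0$.
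\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cop}]
Take $G,\mu,g$ from Section~\ref{sec:main}, and let $d$ be the level chosen there. By \eqref{eq:no}, it is $\EXP$-hard under quasi-polynomial reductions to distinguish $\las_d(G)=\mu$ from $\loc_d(G)<\mu/g$. We will use that a pseudo-distribution of level $d$ in $0/1$ variables is nonnegative on each form $x^\beta p^2$ in \eqref{eq:cone}, since this form equals $(x^\beta p)^2$ as a function.

(1) Form $G^+$ by adding to each part a new vertex, adjacent only to that part. Define a matrix $M$ of order $n+\mu$ by
\[
x^TMx=\mu s\sum_{v\in V(G)}x_v-\mu\,\delta_{G^+}^{-2}F_{G^+}(x),
\]
where $s$ now sums over $V(G^+)$. Its bit size is polynomial in $n$, $\mu$ and $d$. We claim that
\begin{equation}\label{eq:final}
\las_d(G)\le p_\MK^{(r)}(M)\le p_\MQ^{(r)}(M)\le2\,\loc_d(G).
\end{equation}

Complete each stable set of $G$ to a stable set of size $\mu$ in $G^+$, by setting the new coordinates to $1-X_A$. On these vectors, $s=\mu$ and $F_{G^+}=0$. In particular, the quadratic program has optimum at least $\alpha(G)>0$. If $tJ-M\in\MK^{(r)}$, apply an optimal pseudo-distribution for $\las_d(G)$ to \eqref{eq:cone}. This gives $\mu^d(t-\las_d(G))\ge0$, which is the first inequality.

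Next, suppose that $t>0$ and $tJ-M\notin\MQ^{(r)}$. Then some admissible $\Lambda$ satisfies
\[
t+\mu\,\delta_{G^+}^{-2}\Lambda(s^rF_{G^+})\le\mu\sum_{v\in V(G)}\Lambda(x_vs^{d-1})\le\mu.
\]
Both terms on the left are nonnegative, so Lemma~\ref{lem:round} applies to $G^+$. Forgetting the new vertices gives $\loc_d(G)\ge t/2$. This proves \eqref{eq:final}, and (1) follows from \eqref{eq:gap}.

(2) Suppose that $\las_d(G)=\mu$, attained by $L$. Then $L((1-X_A)^2)=L(1-X_A)=0$ for each part $A$. By \eqref{eq:CS}, $L(s^j)=\mu^j$ for $j\le d$. On stable sets, $x^T(I+A_G)x=s$. So if $t(I+A_G)-J\in\MK^{(r)}$, then applying $L$ gives $\mu^{r+1}(t-\mu)\ge0$. Thus $\nu^{(r)}(G)\ge\vartheta^{(r)}(G)\ge\mu$.

Suppose instead that $\loc_d(G)<\mu/g\le\mu/2$, and define $t$ by $1/t=1/\mu+\delta_G^2$. If $t(I+A_G)-J\notin\MQ^{(r)}$, then some admissible $\Lambda$ has $\Lambda(s^rF_G)\le\delta_G^2$. Lemma~\ref{lem:round} would give $\loc_d(G)\ge\mu/2$, a contradiction. Hence
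\[
\vartheta^{(r)}(G)\le\nu^{(r)}(G)\le t\le\mu-\delta_G^2/2.
\]
An additive error of $\ep=\delta_G^2/5$, which has bit size $O(d\log(n\mu))$, distinguishes the two cases. The last assertion of the theorem follows from the time hierarchy theorem, as in Corollary~\ref{cor:time}.
\end{proof}

\end{document}
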